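# The Price of Nesting in k-order Decomposable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Several algorithms for learning decomposable models grow a nested sequence of graphs, one for each maximum clique size $k$, from which the user selects a model. We determine how much likelihood this costs, measuring a model by its gain in log likelihood over independence.

For every data set there is a single nested sequence of maximal decomposable graphs in which, for every $k$, the graph with cliques of size $8k$ attains a fraction $\Omega(1/k)$ of the best gain possible with cliques of size $k$. Both losses are necessary. No constant-factor enlargement of the cliques allows an approximation ratio $o(k)$, and no enlargement at all allows a bounded ratio. Below a factor $6/5$, no ratio exists.

Procedures such as the fractal tree algorithms fix the $k$th graph after reading only marginals of at most $k$ variables. We prove that no deterministic procedure of this kind has a ratio independent of the number of variables. Randomized procedures do, and their optimal ratio is $2^{\Theta(k)}$. All the lower bounds are unconditional.

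**Keywords:** decomposable models, bounded clique size, nested models, incremental approximation, the Chow-Liu algorithm.

## 1. Introduction

Decomposable models approximate a high dimensional distribution by means of marginals on small sets of variables. The maximum clique size $k$ governs both the number of parameters and the cost of inference. For $k=2$ the maximum likelihood structure is found by the algorithm of Chow and Liu (1968). For larger $k$ the problem is NP-hard (Srebro, 2003).

A suitable $k$ is seldom known beforehand. It is therefore natural to start from a tree and raise the clique size one unit at a time, keeping the edges already chosen. The fractal tree algorithms of Pérez, Inza and Lozano (2016) work in this way, and their authors propose to select $k$ by validating the models along the resulting sequence.

This practice presupposes that one nested sequence can be good for all $k$ at once, and that it can be found from the bottom up. Pérez et al. observe that the optimum for any one value of $k$ lies on some nested sequence. However, the edges that serve one order can obstruct another, and this difficulty persists with unlimited computing time. In this work we measure it.

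### 1.1. Related work

Procedures that pass from order $k$ to order $k+1$ were also proposed by Ding et al. (2007), Szántai and Kovács (2012), and Proulx and Zhang (2014). Dißmann et al. (2013) use the same scheme for vine copulas, where greedy selection is known to fail on suitably simulated data (Vatter and Nagler, 2025). Ding et al. (2018) optimize over the graphs that contain a prescribed Hamiltonian path. We know of no earlier guarantee for a whole nested sequence, and of no lower bound that applies to all such sequences.

For a single fixed $k$, Karger and Srebro (2001) find in polynomial time a graph whose gain is within a factor $8^{k-1}(k-1)!\,k!$ of the optimum. Their graphs for different $k$ need not be nested. We use their view of the likelihood as the weight of a hypergraph, together with the parity distributions of Srebro (2003).

Nested approximate solutions have been studied for matchings (Hassin and Rubinstein, 2002), medians (Mettu and Plaxton, 2003; Chrobak et al., 2008) and clustering (Dasgupta and Long, 2005; Lin et al., 2010). Arutyunova and Röglin (2022) study the unavoidable loss of hierarchical clustering. From this literature we take the idea of serving a geometric sequence of sizes, and that of enlarging the size budget. In those problems nesting costs a constant factor. For decomposable models it does not.

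### 1.2. Contributions

We compare the model of order $\mathcal O(k)$ in a nested sequence with the best model of order $k$. The optimal ratio depends on what is known when each graph is fixed.

| Information used to fix the graph of order $k$ | Optimal ratio | Theorems |
|---|---|---|
| The whole data set | $\mathcal O(k)$, and not $o(k)$ | 6, 8 |
| Marginals of at most $k$ variables, and random bits | $2^{\Theta(k)}$ | 7, 9 |
| Marginals of at most $k$ variables | unbounded in the number of variables | 9 |

The upper bounds are constructive: they turn any learning algorithm for a single order into one that produces a nested sequence. The lower bounds hold for binary variables and for algorithms of any running time.

Section 2 states the problem. Section 3 explains how the variables can be shared among the orders, and Section 4 gives two algorithms based on this idea. Section 5 presents the lower bounds and Section 6 concludes. The proofs are in Appendices A and B.

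## 2. Background

Let $\boldsymbol X=(X_v)_{v\in V}$ be discrete random variables, with $V=\{1,\dots,n\}$. A data set $\mathcal D$ has empirical distribution $\hat p$ and empirical mutual information $\hat I$. Logarithms are natural unless a base is shown.

### 2.1. Decomposable graphs

A graph is decomposable if its vertices can be ordered so that the earlier neighbors $\mathrm{pa}(v)$ of each vertex $v$ form a complete set. Such an ordering is called perfect.

**Definition 1.** A **$k$DG** is a decomposable graph whose cliques have at most $k$ vertices. An **M$k$DG** is a graph built from a complete graph on $k$ vertices by repeatedly joining a new vertex to a complete set of size $k-1$. On fewer than $k$ vertices, the M$k$DG is the complete graph. We call $k$ the **order**.

We use the following standard facts (Rose, 1974; Lauritzen, 1996; Bodlaender, 1998).

- The cliques of a decomposable graph can be arranged in a junction tree, in which the cliques containing any given vertex form a subtree.
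- In an M$k$DG with at least $k$ vertices, every complete set lies in a clique of size $k$, and the construction can start from any clique.
- A graph is a spanning subgraph of an M$k$DG if and only if its tree-width is less than $k$. Such a graph on $m$ vertices has fewer than $km$ edges.
- Taking minors does not increase tree-width.

**Definition 2.** A **hierarchy** is a sequence $G_1\subseteq G_2\subseteq\cdots$ of graphs on one vertex set, where $G_k$ is an M$k$DG.

### 2.2. Decomposable models

The **gain** of a decomposable graph $G$ is its maximum log likelihood per sample minus that of the empty graph. For any perfect ordering it equals

$$g(G)=\sum_{v\in V}\hat I(X_v;\boldsymbol X_{\mathrm{pa}(v)}).\tag{1}$$

It is also the reduction in Kullback-Leibler divergence from $\hat p$, relative to the independence model.

**Problem 1.** Given $\mathcal D$ and $k$, find a $k$DG of maximum gain. We denote this gain by $\mathrm{OPT}_k$.

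### 2.3. Learning a hierarchy

Let $W$ be an integer function with $W(k)\ge k$, and let $\rho$ be a function with $\rho(k)\ge1$. Neither depends on the data.

**Problem 2.** Given $\mathcal D$, find a hierarchy such that

$$g(G_{W(k)})\ \ge\ \mathrm{OPT}_k/\rho(k)\tag{2}$$

for every $k\ge2$. We call such a hierarchy **$(W,\rho)$-competitive**.

**Definition 3.** A **growing procedure** outputs a hierarchy in which each $G_k$ is determined by the marginals of $\hat p$ on at most $k$ variables and, if the procedure is randomized, by its random bits. It is $(W,\rho)$-competitive if, for every $\mathcal D$ and every $k\ge2$, inequality (2) holds with probability at least $9/10$.

We ask for high probability because a guarantee in expectation could be met by staking everything on one randomly chosen order.

Parallel and sequential fractal tree are deterministic growing procedures. The optional prune-and-graft operator of Pérez et al. deletes edges, so its output need not be a hierarchy.

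## 3. Sharing the variables among the orders

A **weighted family** $w$ assigns nonnegative weights to subsets of $V$. Its members are the sets of positive weight. It has order $k$ if all its members are complete in one $k$DG. We write $|w|$ for its total weight and $w(G)$ for the weight of the members that are complete in $G$. The **load** of a vertex is the weight of the members that contain it.

**Proposition 4.** *For every $k$DG $H$ there is a weighted family $w$ of order $k$ such that $|w|=g(H)$, and $g(G)\ge w(G)$ for every decomposable graph $G$.*

Thus it suffices to keep a share of the weight of a good model of each order. The obstacle is that the union of two graphs of small tree-width can have very large tree-width. We avoid it by giving different orders almost disjoint sets of variables. The next result provides many candidate sets.

**Proposition 5.** *Let $w\neq0$ have order $k$, let $m\ge1$ be an integer, and put $\mu=|w|/(6m)$. There are $m$ **pieces** $(w^s,B^s,I^s)$, each consisting of a weighted family, a **boundary** and an **interior**, such that*

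*i) $\sum_s w^s\le w$ and $|w^s|=\mu$;*

*ii) every member of $w^s$ lies in $B^s\cup I^s$, and $|B^s|\le2k$;*

*iii) the interiors are pairwise disjoint, and their vertices have load at most $3\mu$ in $w$.*

We will keep one piece for each order in a geometric sequence. A boundary vertex that is needed twice can be joined to all other vertices at the cost of one unit of clique size. The total cost is a geometric sum.

## 4. Algorithms for learning hierarchies

### 4.1. Top-down selection

The first algorithm lets the highest order choose first. Each order takes a piece that does little harm to the orders below it.

**Algorithm 1.** (Top-down selection)

**Input:** A data set and a $2^i$DG $H_i$ for each $i=1,\dots,L$.

**Output:** A hierarchy.

**Pseudocode:**

1. Let $w_i$ be the family of $H_i$ given by Proposition 4, and set $u_i:=w_i$.
2. For $i=L,\dots,1$, skipping those with $w_i=0$:
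   - Split $u_i$ into $13\cdot2^i$ pieces.
   - Choose a piece whose interior $I_i$ meets members of $w_l$ of total weight at most $2^{-(i-l)/2}|w_l|/5$, for every $l<i$.
   - Keep its members. From every $u_l$ with $l<i$, delete the members that meet $I_i$.
3. Return a hierarchy in which the sets kept at step $i$ are complete in $G_{4\cdot2^i}$ (Appendix A).

**Theorem 6.** *Algorithm 1 is well defined, and for all $i$ its output satisfies*

$$g(G_{4\cdot2^i})\ge \frac{g(H_i)}{156\cdot2^i}.$$

*In particular, every data set has an $(8k,\,312k)$-competitive hierarchy.*

### 4.2. Random growing

A growing procedure cannot see which variables the higher orders will need. Our second algorithm therefore claims a random piece of a random size. A lottery, held separately for each vertex, decides which of the successive claims on that vertex is granted.

**Algorithm 2.** (Random growing)

**Input:** At stage $i$, a $4^i$DG $H_i$ computed from the marginals on at most $4^i$ variables.

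**Output:** A hierarchy.

**Pseudocode:**

1. Draw independent tickets $\tau(v)$ with $\Pr[\tau(v)=j]=2^{-j-1}$ for $j\ge0$. Set all counters $t(v):=0$.
2. For $j\le8$, form $G_j$ by joining the first $j-1$ vertices to all the others.
3. For $i=1,2,\dots$, with $k=4^i$, until the graph is complete:
   - Draw $D$ uniformly from $\{1,\dots,4000k\}$ and split the family of $H_i$ into $2^D$ pieces.
   - Choose a piece uniformly, with boundary $B_i$ and interior $I_i$. If $g(H_i)=0$, use an empty piece.
   - Award to stage $i$ each $v\in I_i$ with $t(v)=\tau(v)$. Then increase $t(v)$ by one for all $v\in I_i$.
   - Keep the members $e$ of the piece for which all of $e\cap I_i$ was awarded to stage $i$.
   - Extend the hierarchy from order $2k$ to order $8k$ so that the kept sets become complete (Appendix A).

**Theorem 7.** *Algorithm 2 is a growing procedure. For each $k=4^i$, with probability at least $9/10$,*

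$$g(G_{8k})\ge 2^{-4002k}\,g(H_i)/24 .$$

*In particular, there is a $(32k,\,2^{\mathcal O(k)})$-competitive growing procedure.*

### 4.3. Computational complexity

Given the graphs $H_i$ and their weights, Algorithm 1 takes time polynomial in $n$ for $L\le\lceil\log_2n\rceil$, and stage $i$ of Algorithm 2 takes time $2^{\mathcal O(k)}\mathrm{poly}(n)$.

The last sentences of Theorems 6 and 7 use optimal graphs $H_i$. Using the algorithm of Karger and Srebro instead gives a $(32k,k^{\mathcal O(k)})$-competitive growing procedure that reaches any fixed order in polynomial time. We have not optimized the constants.

## 5. The limits of nesting

The results of this section also hold for nested sequences of $k$DGs that are not maximal.

### 5.1. An example with six variables

Take six binary variables whose only dependences are parity biases on

$$\{1,2,3\},\qquad\{1,4,5,6\},\qquad\{2,3,4,5,6\},$$

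each much stronger than the previous one. A good $G_3$ must contain the first set as a clique, a good $G_4$ the second, and a good $G_5$ the third. The three sets together cover every pair of variables, so a nested $G_5$ would contain a clique of size six. Hence no ratio can be guaranteed simultaneously for $k=3,4,5$ unless the cliques are enlarged.

### 5.2. Arbitrary hierarchies

**Theorem 8.** *Suppose that every data set of binary variables has a $(W,\rho)$-competitive hierarchy. Then*

*i) $W(k)\ge6k/5$ for infinitely many $k$;*

*ii) $\rho$ is unbounded, however fast $W$ grows;*

*iii) if $W(k)\le Ck$ for an integer $C$ and all $k$, then*

$$\limsup_{k\to\infty}\frac{\rho(k)}k\ \ge\ \frac1{2\,(16(C+1))^4}.$$

Part iii) matches Theorem 6. Its proof uses many orders at once. The model of each order is a forest of blocks of variables, arranged in layers, and the blocks of different orders overlap at random within each layer. Two orders can avoid each other in a layer only if one of them selects its blocks from a much larger pool. That order then occupies much more of the layer above, where the conflict is repeated.

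### 5.3. Growing procedures

**Theorem 9.** *Let $W$ be arbitrary and let $k>W(2)$.*

*i) Suppose that a deterministic growing procedure satisfies (2) at order $2$ on all data sets. Then, for infinitely many $n$, there is a binary data set with $\mathrm{OPT}_k>0$ on which $g(G_{W(k)})=\mathcal O(n^{-1/2})\,\mathrm{OPT}_k$. The constant depends only on $k$, $W(k)$ and $\rho(2)$.*

*ii) Every $(W,\rho)$-competitive randomized growing procedure satisfies*

$$\rho(k)\ \ge\ \frac4{5k}\exp\Big(\frac{k-1}{2\rho(2)}\Big).$$

Part i) applies to parallel and sequential fractal tree with $W(2)=2$, $\rho(2)=1$ and $k=3$. Continuing them to any fixed order does not recover a constant fraction of $\mathrm{OPT}_3$.

## 6. Conclusions

One nested sequence of decomposable models can serve every order. With cliques enlarged by a constant factor, which is necessary, the worst-case loss is linear in the order. Building the sequence from the bottom up raises the loss to $2^{\Theta(k)}$ and requires randomization. Solving each growing step exactly does not help, since that is again a deterministic growing procedure.

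These are worst-case results, and most of our hard domains have weak dependences of high order. Remark 11 shows that the loss is much smaller when the interactions have bounded size. We leave open the least admissible enlargement factor, which lies between $6/5$ and $8$.

## Appendix A: Theoretical results

This appendix proves Propositions 4 and 5, then a lemma for assembling hierarchies, and finally Theorems 6 and 7.

**Proof of Proposition 4.** Take a perfect ordering of $H$ and give the set $F_v=\{v\}\cup\mathrm{pa}(v)$ the weight $\hat I(X_v;\boldsymbol X_{\mathrm{pa}(v)})$. By (1), $|w|=g(H)$.

Let $J$ consist of the vertices $v$ for which $F_v$ is complete in $G$. The distribution

$$\prod_{v\in J}\hat p(x_v\mid \boldsymbol x_{\mathrm{pa}(v)})\prod_{v\notin J}\hat p(x_v)$$

factorizes over $G$, and its log likelihood per sample exceeds that of independence by $w(G)$. The maximum likelihood model on $G$ does at least as well. □

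The next proof uses a standard partition of a binary tree (see Frederickson, 1985).

**Proof of Proposition 5.** Take a junction tree of a $k$DG in which all the members are complete. Place the weight of each member on a clique that contains it. Replace nodes by trees of copies, dividing weights among the copies if needed. In this way we obtain a rooted tree in which each node has at most two children and carries weight at most $\mu$. The nodes that contain a given vertex still form a subtree.

Repeatedly detach a minimal subtree of weight at least $\mu$, where a subtree consists of a node and all its remaining descendants. By minimality each detached part weighs at most $3\mu$, and the final remainder weighs less than $\mu$. The total is $6m\mu$, so the number $T$ of detached parts is at least $2m$.

The parts and the remainder form a tree with at most $T+1$ nodes. Fewer than $T/2$ of its nodes have degree three or more. Hence there are $m$ detached parts of degree at most two.

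For each of these, let $B^s$ be the union of the at most two cliques at which it is attached to the rest. Let $I^s$ contain the other vertices of its cliques. A vertex of $I^s$ occurs in no node outside the part, which proves iii). Scaling the weight in the part down to $\mu$ gives $w^s$. □

Part iii) of the following lemma is analogous to the merging of vines (Cooke et al., 2015).

**Lemma 10.**

*i) Every M$k$DG is contained in an M$(k+1)$DG in which a prescribed vertex is adjacent to all the others.*

*ii) Every graph of tree-width less than $k$ is contained in the $k$th graph of some hierarchy on its vertex set.*

*iii) Let $U\cap U'=S$ with $|S|=r-1$. Let $(A_k)_{k\ge r}$ and $(A'_k)_{k\ge r}$ be nested sequences of M$k$DGs on $U$ and $U'$, with $S$ complete in $A_r$ and $A'_r$. There is a nested sequence of M$k$DGs $(G_k)_{k\ge r}$ on $U\cup U'$ with $G_r=A_r\cup A'_r$ and $G_k\supseteq A_k\cup A_k'$.*

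*Proof.* i) Joining one vertex to all the others raises the tree-width by at most one.

ii) Extend the graph to an M$k$DG. Part i) supplies the higher orders. For the lower ones, it suffices to show that an M$k$DG with $k\ge2$ and at least $k$ vertices contains a spanning M$(k-1)$DG.

Follow its construction, starting the subgraph with the first clique minus one edge. We maintain that each $k$-clique contains a $(k-1)$-set that is complete in the subgraph. When a vertex $v$ is joined to a set $T$, this set lies in an earlier $k$-clique. Hence $T$ contains $k-2$ vertices that are complete in the subgraph. Join $v$ to those, which preserves the invariant.

iii) Every complete set extends to a clique. So we can list $U\setminus S$ as $a_1,a_2,\dots$ in such a way that $S\cup\{a_1,\dots,a_j\}$ is complete in $A_{r-1+j}$. List $U'\setminus S$ as $b_1,b_2,\dots$ in the same way. For $k=r-1+j$, put

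$$G_k=A_k\cup A'_k\cup\{\{a_s,b_t\}:s+t\le j\}.$$

These graphs are nested, and no edge is added when $k=r$.

Consider the list $a_j,\dots,a_1,b_1,\dots,b_j$, omitting the terms that do not exist. Two of its terms are adjacent exactly when they are fewer than $j$ positions apart, and all are adjacent to $S$. So the list and $S$ induce an M$k$DG. The remaining vertices of $U$, if any, can be added by constructing $A_k$ from the clique $S\cup\{a_1,\dots,a_j\}$. The same holds for $U'$. Hence $G_k$ is an M$k$DG. □

**Proof of Theorem 6.** *Selection.* Consider step $i$ and an index $l=i-d$ with $d\ge1$. A member of $w_l$ meets at most $2^l$ of the disjoint interiors. So an interior meets, on average, weight at most $2^{-d}|w_l|/13$. By Markov's inequality, the condition for $l$ excludes at most a fraction $\frac5{13}2^{-d/2}$ of the pieces. Since $\sum_{d\ge1}2^{-d/2}<5/2$, some piece meets all the conditions.

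The same sum shows that each $w_i$ loses at most half its weight before step $i$. The sets kept at step $i$ therefore weigh at least

$$\frac{|w_i|/2}{6\cdot13\cdot2^i}=\frac{g(H_i)}{156\cdot2^i}.$$

Let $U_i$ be their union, and put $O_i=U_1\cup\dots\cup U_i$. The set $O_{i-1}$ avoids $I_i$. Hence $Y_i=U_i\cap O_{i-1}$ lies in the boundary of the chosen piece, and $|Y_i|\le2\cdot2^i$.

*Assembly.* We construct by induction a hierarchy on $O_i$ whose graph of order $4\cdot2^l$ contains $H_l[U_l]$, for every $l\le i$.

Put $P=U_i\setminus O_{i-1}$. By Lemma 10 ii), some hierarchy on $P$ contains $H_i[P]$ at order $2^i$. Merge it with the hierarchy on $O_{i-1}$ by Lemma 10 iii), taking $r=1$. Retain the orders up to $2\cdot2^i$, which include those needed for $l<i$. Use the next $2\cdot2^i$ orders to join the vertices of $Y_i$ to all the others, by Lemma 10 i), and then continue arbitrarily. Every edge of $H_i[U_i]$ lies in $P$ or meets $Y_i$, so the induction step is complete. Finally, merge with any hierarchy on $V\setminus O_L$.

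Proposition 4 now gives the first claim. For the second, take optimal graphs $H_i$ and $L=\lceil\log_2n\rceil$. For $2\le k\le n$, choose $i$ with $k\le2^i<2k$. For $k>n$, the graph $G_{8k}$ is complete. □

**Remark 11.** Proposition 4 holds, with the same proof, for a Bayesian network whose moral graph lies in a $k$DG. Suppose that the reference models are such networks, and that every variable has fewer than $\Delta$ parents. At step $i$, use $4\Delta i^3$ pieces and the threshold $|w_l|/(4i^2)$. Each $l<i$ excludes at most a fraction $1/i$ of the pieces, and each family again loses at most half its weight. The ratio against these networks is then $\mathcal O(\Delta\log^3k)$.

The variance calculation below is of the kind used for percolation on trees (Lyons, 1992). The count of bad scales is the covering argument of the one-sided Hardy-Littlewood maximal inequality.

**Proof of Theorem 7.** *Assembly.* Let $U_i$ be the union of the sets kept at stage $i$. For $i\ge0$, let $O_i$ consist of $U_1\cup\dots\cup U_i$ and the first $\min(n,8\cdot4^i)$ vertices.

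Stage $i$, with $k=4^i$, starts at order $r=2k$. We maintain two properties:

- $G_r[O_{i-1}]$ is an M$r$DG;
- all vertices outside $O_{i-1}$ have the same neighborhood $S\subseteq O_{i-1}$, a complete set of size $r-1$.

Step 2 establishes them for $i=1$.

Put $Y=U_i\cap O_{i-1}$ and $P=O_i\setminus O_{i-1}$. No vertex is awarded twice, so $U_i\cap U_l\subseteq B_i\cup B_l$ for $l<i$. Consequently

$$|Y|\le 2k+2\sum_{l\le i}4^l\le 14k/3 .$$

Take a hierarchy $(P_j)$ on $P$ with $H_i[P]\subseteq P_k$. Joining every vertex of $P_j$ to the complete set $S$ gives an M$(r-1+j)$DG, which equals $G_r[S\cup P]$ when $j=1$. By Lemma 10 iii), merge this sequence with any continuation of $G_r[O_{i-1}]$. Follow the result up to order $r+k-1$, and then join the vertices of $Y$, one per order, to all of $O_i$. The kept sets are now complete, and the order is at most $2k+k+14k/3\le8k$. Continue arbitrarily to order $8k$.

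If $O_i\ne V$, then $|O_i|\ge8k$. At each order we can therefore enlarge $S$ by one vertex of $O_i$, keeping it complete, and join the outside vertices to it. This restores the two properties. The stage fixes orders greater than $2k$ using marginals of at most $k$ variables, so the algorithm is a growing procedure.

*Good members.* Fix the stage $i$, assume $g(H_i)>0$, and normalize its family so that $|w|=1$. Let $t(v)$ be the counters at the start of the stage. For a vertex of load $\lambda(v)>0$, put

$$d(v)=\log_2(1/\lambda(v)),\qquad c(v)=t(v)+11 .$$

Call a member $e$ **good** if $\sum_{v\in e}t(v)\le k$ and

$$d(v)-D\ \ge\sum_{u\in e:\ D<d(u)\le d(v)}c(u)\qquad\text{for all }v\in e\text{ with }d(v)>D.\tag{3}$$

The interiors at an earlier stage $l$ are disjoint. So that stage claims a given vertex with probability at most $\mathbb E[2^{-D_l}]\le1/(4000\cdot4^l)$, where $D_l$ is its value of $D$. Hence $\mathbb E[t(v)]\le1/4000$, and the first condition fails with probability at most $1/4000$.

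Suppose that it holds, so that $\sum_{u\in e}c(u)\le12k$. Take the least positive integer $D$ that violates (3), with witness $v$. The number of integers in $[D,d(v))$ is at most the sum in (3). Repeat with the least violating integer not below $d(v)$, and so on. The successive sums involve disjoint sets of vertices, so at most $12k$ values of $D$ violate (3).

Thus $e$ fails to be good with probability at most $13/4000$. The pieces have equal weights, with total $1/6$. So the expected fraction of the chosen piece that is not good is at most $78/4000$. Except with probability $0.039$, the good members of the chosen piece weigh at least $\mu/2$, where $\mu=2^{-D}/6$.

*The lottery.* Condition on choices of pieces, up to stage $i$, for which this holds. These choices are independent of the tickets. Hence the vertices $v\in I_i$ are awarded independently, with probabilities $\pi(v)=2^{-t(v)-1}$. Write $\pi(T)=\prod_{v\in T}\pi(v)$.

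Let $\nu$ be the good part of the piece, normalized to a probability distribution, and put

$$Z=\sum_e\nu(e)\,\frac{\mathbf 1[e\text{ is kept}]}{\pi(e\cap I_i)} .$$

Then $\mathbb E Z=1$ and

$$\operatorname{Var}Z=\sum_{e,e'}\nu(e)\nu(e')\Big(\frac1{\pi(e\cap e'\cap I_i)}-1\Big).$$

Fix a good member $e$, and list $e\cap I_i$ as $v_1,v_2,\dots$ by nondecreasing $d$. By Proposition 5 iii), all these vertices have $d(v_s)>D$. By (3), the $\nu$-probability that $e'$ contains $v_s$ is at most

$$2\lambda(v_s)/\mu=12\cdot2^{D-d(v_s)}\le12\cdot2^{-10s}\,\pi(\{v_1,\dots,v_s\}).$$

If $v_s$ is the last listed vertex that lies in $e'$, the bracket in the variance is at most $1/\pi(\{v_1,\dots,v_s\})$. If there is no such vertex, the bracket is zero. Therefore

$$\operatorname{Var}Z\le12\sum_{s\ge1}2^{-10s}<0.012 .$$

By Chebyshev's inequality, $Z\ge1/2$ except with probability $0.048$.

A good member has $\pi(e\cap I_i)\ge4^{-k}$. So, with probability at least $1-0.039-0.048>9/10$, the kept sets weigh at least

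$$\frac\mu2\cdot\frac{4^{-k}}2\ \ge\ \frac{2^{-4002k}}{24}.$$

Proposition 4 gives the first claim. For the second, take optimal graphs $H_i$ and round the target order up to a power of four. □

## Appendix B: Artificial domains

This appendix constructs the domains for Theorems 8 and 9. We first turn weighted families into data, following the parity construction of Srebro (2003).

**Lemma 12.** *Let $\theta$ assign nonnegative integers to the subsets of $V$ of size at least two, and let $w=\theta^2$. For all sufficiently small rational $\eta>0$,*

$$\hat p(\boldsymbol x)=2^{-n}\Big(1+\eta\sum_e\theta(e)\prod_{v\in e}x_v\Big),\qquad \boldsymbol x\in\{-1,1\}^V,$$

*is the empirical distribution of a data set, and $|2g(G)/\eta^2-w(G)|\le1$ for every decomposable $G$. For fixed $\eta$, the marginal on $T$ depends only on the values $\theta(e)$ with $e\subseteq T$.*

*Proof.* The values of $\hat p$ are positive and rational, and they sum to one. Marginalizing to $T$ removes the terms with $e\not\subseteq T$. By Taylor expansion and the orthogonality of the parities, the entropy of $\boldsymbol X_T$ is

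$$|T|\log2-\frac{\eta^2}2\sum_{e\subseteq T}w(e)+\mathcal O(\eta^3).$$

So the term of $v$ in (1) equals $\eta^2/2$ times the weight of the sets $e$ with $v\in e\subseteq\{v\}\cup\mathrm{pa}(v)$, up to $\mathcal O(\eta^3)$. Each complete set is counted once, at its last vertex. There are finitely many graphs on $V$, so the error is uniform. □

**Lemma 13.** *Assume the hypothesis of Theorem 8. Let $2\le k_1<\dots<k_L$ satisfy $k_{i+1}>W(k_i)$. For each $i$, let $\mathcal E_i$ be a nonempty family of $k_i$-sets that are all complete in one $k_i$DG. Then there is a $W(k_L)$DG in which at least a fraction $1/(2\rho(k_i))$ of every $\mathcal E_i$ is complete.*

*Proof.* Give the sets of $\mathcal E_i$ a common value $\theta_i$, and put $M_i=\theta_i^2|\mathcal E_i|$. Choose these values successively so that

$$2+\sum_{l<i}M_l\le \frac{M_i}{2\rho(k_i)}.$$

Take a competitive hierarchy for the data set of Lemma 12. Then $w(G_{W(k_i)})\ge M_i/\rho(k_i)-2$. The sets of later families are too large to be complete in this graph. So $\mathcal E_i$ contributes at least $M_i/(2\rho(k_i))$. All these graphs are contained in $G_{W(k_L)}$. □

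The next lemma uses two published results. A hypergeometric variable with mean $M$ is below $M/2$ with probability at most $\exp(-M/8)$ (Janson et al., 2000, Theorem 2.10). For every $r$ there is a $\gamma$ such that every graph of minimum degree at least three and girth at least $\gamma$ has a $K_r$ minor (Thomassen, 1983).

**Lemma 14.** *Fix positive integers $b,b',Q,K$, rationals $\alpha,\alpha'\in(0,1]$ and a number $\Lambda\ge1$ with*

$$\alpha\alpha'\ \ge\ 16\,(1+\log\Lambda)\Big(\frac\alpha b+\frac{\alpha'}{b'}\Big).\tag{4}$$

*Take two independent uniform partitions of an $n$-set into indexed blocks of sizes $b$ and $b'$. For each partition, at most $Q$ sets of indexes, called **pools**, are specified in advance. Each pool contains at most a fraction $\Lambda\alpha$, respectively $\Lambda\alpha'$, of the indexes.*

*Let $n\to\infty$ through values for which the numbers of blocks involved are integers. With probability tending to one, no $K$DG makes complete both $\alpha n/b$ blocks from a pool of the first partition and $\alpha'n/b'$ blocks from a pool of the second.*

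*Proof.* Form the bipartite multigraph whose nodes are the blocks, with one edge for each element, joining the two blocks that contain it. Put $z=\alpha n/b+\alpha'n/b'$.

There are at most $Q^2\exp(z(1+\log\Lambda))$ ways to choose the indexes of the $z$ blocks. For each choice, the number of edges among them is hypergeometric with mean $\alpha\alpha'n\ge16z(1+\log\Lambda)$. By a union bound, except with probability $Q^2\exp(-z)$, every choice spans at least $8z$ edges.

Let $\gamma\ge3$ be given by Thomassen's theorem for $r=2K+1$. The expected number of cycles of length $2j$, counting double edges when $j=1$, is at most

$$(n/b)^j(n/b')^j\,\frac{(bb')^{2j}}{(n-2j)^{2j}}=\mathcal O(1).$$

So, with probability tending to one, there are at most $z$ cycles shorter than $\gamma$. Delete an edge from each. Every choice of $z$ blocks still spans at least $7z$ edges, and thus contains a subgraph of minimum degree at least three. It therefore has a $K_{2K+1}$ minor, and its tree-width is at least $2K$.

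Suppose that the chosen blocks were complete in a $K$DG. In its junction tree, replace each clique by the chosen blocks that meet it. The cliques that meet a given block form a subtree, and two blocks with a common element appear together. We obtain a tree decomposition of the multigraph on the chosen blocks, with bags of size at most $2K$. Its width is less than $2K$, a contradiction. □

**Proof of Theorem 8.** i) Otherwise, for some $s$, we have $W(k)<6k/5$ at $k=3s,4s,5s$. Take disjoint sets $T_1,T_2,T_3$ of sizes $s,2s,3s$. Apply Lemma 13 to the three families whose only members are $T_1\cup T_2$, $T_1\cup T_3$ and $T_2\cup T_3$. We get a $W(5s)$DG with a complete set of size $6s>W(5s)$, which is impossible. The case $s=1$ is the example of Section 5.1.

ii) Suppose that $\rho\le\rho_0$ for an integer $\rho_0$. Put $\alpha=\alpha'=1/(2\rho_0)$, $\Lambda=2\rho_0$ and $b'=W(b)+1$, with $b$ large enough for (4). Apply Lemma 14 with $K=W(b')$ and, for each partition, one pool containing all the indexes. The two resulting partitions contradict Lemma 13.

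iii) Put $q=C+1$ and $R_0=(16q)^4$. Suppose that $\rho(k)\le k/(2R_0)$ for all $k\ge k^*$, where $k^*$ is a positive integer. Define $R_a=R_0^{3^a}$, and choose $t\ge1$ so large that

$$R_t>k^*2^tq^{2^t}.\tag{5}$$

We use $L=2^t$ orders $k_i=k^*2^tq^i$, for $i=1,\dots,L$. They satisfy $k_{i+1}>W(k_i)$. Put $K=W(k_L)$.

*The domain.* The variables form disjoint layers $V_0,\dots,V_t$ of sizes $n_0,\dots,n_t$. For each $i$, we partition $V_a$ into indexed blocks. The blocks have size $k_i/2^{a+1}$ if $a<t$, and size $k_i/2^t$ if $a=t$.

Each block of a layer $a<t$ has a parent in layer $a+1$, belonging to the same $i$. Parents are assigned by index, and all the blocks of a given layer and a given $i$ have equally many children.

A member of $\mathcal E_i$ is the union of a block of layer $0$ with all its ancestors. It has $k_i$ elements. Ordering the variables from layer $t$ down to layer $0$ shows that these members are the cliques of a $k_i$DG.

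*The partitions.* Take $n_t=k_L$ and any partitions of $V_t$. For $a=t-1,\dots,0$ in turn, let $n_a$ be a large multiple of $2n_{a+1}k_L^2$, and draw the $L$ partitions of $V_a$ independently and uniformly.

Consider $i<h$ with $h-i<2^{a+1}$ and $R_a\le k_i$. We apply Lemma 14 to their partitions of $V_a$, with

$$\alpha=R_a/k_i,\qquad\alpha'=R_a/k_h,\qquad\Lambda=R_a^2 .$$

A pool consists of all the children of some set of parents, subject to the size limit in the lemma. There are at most $Q=2^{n_{a+1}}$ pools, a number fixed before $n_a$ is chosen.

Condition (4) follows from

$$R_a\ \ge\ 64\cdot2^a\,(k_h/k_i)\,(1+2\log R_a).$$

This inequality holds because $\sqrt{R_a}\ge1+2\log R_a$ and

$$\sqrt{R_a}\ge(16q)^{2^{a+1}}\ge64\cdot2^a\,k_h/k_i .$$

So, for large $n_a$, we can fix partitions that satisfy the conclusion of Lemma 14 for all these pairs.

*The conflict.* Let $G$ be the $K$DG given by Lemma 13. Call a block of layer $0$ **active** if the member it generates is complete in $G$. Call the ancestors of such blocks active too. All active blocks are complete in $G$.

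Let $x_{i,a}$ be $k_i$ times the fraction of the blocks of $i$ in layer $a$ that are active. We claim that any $2^a$ consecutive indexes include some $i$ with $x_{i,a}\ge R_a$. For $a=0$, Lemma 13 gives $x_{i,0}\ge k_i/(2\rho(k_i))\ge R_0$.

Assume the claim for some $a<t$, and take $2^{a+1}$ consecutive indexes. Their two halves contain $i<h$ with $x_{i,a},x_{h,a}\ge R_a$. In particular, $R_a\le k_i$.

Suppose that $x_{i,a+1}$ and $x_{h,a+1}$ are both less than $R_a^3$. Then, for each of $i$ and $h$, the children of the active parents form a pool. These two pools contain at least a fraction $\alpha$, respectively $\alpha'$, of all the blocks of their partitions as active blocks. This is excluded by the choice of the partitions. Hence one of the two numbers is at least $R_a^3=R_{a+1}$, which proves the claim.

For $a=t$ we obtain $R_t\le x_{i,t}\le k_L$, contradicting (5). □

**Proof of Theorem 9.** Put $\alpha=1/(2\rho(2))$. Take $m=\lceil4k^2\ell/\alpha\rceil$ disjoint stars with $\ell$ leaves each, where $\ell$ is large. Then $n=m(\ell+1)=\Theta(\ell^2)$.

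A **packing** is a family of disjoint $k$-sets of leaves such that each set meets $k$ different stars, and no pair of stars is met by two of the sets.

*Large packings exist.* Any set of at least $\alpha m\ell$ leaves contains a packing of size at least $\alpha m\ell/(2k)$. Indeed, a smaller packing leaves unused leaves in more than $\alpha m/2\ge2k^2\ell$ stars. Each star shares a set with fewer than $k\ell$ others. So we can greedily find $k$ of these stars, no two of which share a set, and enlarge the packing.

*The data.* For a packing $\mathcal E$, apply Lemma 12 with $\theta=1$ on the star edges, $\theta=n$ on $\mathcal E$, and $\theta=0$ elsewhere. Use the same $\eta$ for all the finitely many packings.

Since $k>W(2)$, the marginals on at most $W(2)$ variables do not depend on $\mathcal E$. So, for fixed random bits, neither does $G_{W(2)}$, nor whether (2) holds at order $2$.

Call a leaf **attached** if its star edge belongs to $G_{W(2)}$. When (2) holds at order $2$, the number of attached leaves is at least $m\ell/\rho(2)-2\ge\alpha m\ell$.

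*Attached leaves obstruct the packing.* In $G_{W(k)}$, contract every attached leaf into its center and delete the other leaves. Each complete member of $\mathcal E$ with at least two attached leaves yields an edge of this minor, and different members yield different edges. Hence there are at most $W(k)m$ such members.

Let $f$ be the fraction of the members of $\mathcal E$ with at most one attached leaf. Lemma 12 gives

$$2g(G_{W(k)})/\eta^2\le n^2\big(f|\mathcal E|+W(k)m+1\big),\qquad 2\,\mathrm{OPT}_k/\eta^2\ge n^2|\mathcal E|-1 .$$

For $|\mathcal E|\ge\alpha m\ell/(2k)$, it follows that

$$g(G_{W(k)})/\mathrm{OPT}_k\ \le\ f+\mathcal O(1/\ell).\tag{6}$$

i) Choose $\mathcal E$ among the attached leaves. Then $f=0$, and (6) is the claim.

ii) Fix a packing of size at least $\alpha m\ell/(2k)$. Permute the stars uniformly at random, and also the leaves within each star. Condition on random bits for which (2) holds at order $2$, and let $y_j$ be the fraction of unattached leaves in star $j$.

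Consider $k-1$ specified leaves of a member. The probability that all of them are unattached is the average of $\prod_{j\in J}y_j$ over the sets $J$ of $k-1$ stars. By Maclaurin's inequality, this is at most $(1-\alpha)^{k-1}$. Hence $\mathbb E f\le k(1-\alpha)^{k-1}$.

For every packing, (2) holds at both orders $2$ and $k$ with probability at least $4/5$. Taking expectations in (6) gives

$$\frac4{5\rho(k)}\ \le\ k(1-\alpha)^{k-1}+\mathcal O(1/\ell).$$

Let $\ell\to\infty$ and use $1-\alpha\le\exp(-\alpha)$. □

**Remark 15.** For procedures that keep the Chow-Liu tree, the loss can be linear in $n$. Use the stars above, with a packing of $\Omega(n)$ triples, and let each variable consist of two independent bits. The first bit of a leaf is a noisy copy of the uniform first bit of its center, with correlation $\varepsilon>0$. The second bits are uniform subject to even parity on each triple.

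Then $\mathrm{OPT}_3=\Omega(n)$. The Chow-Liu tree contains every star edge. Gains add over the two bits, so every $K$DG that contains this tree has gain at most $\varepsilon^2n+Km\log2=\varepsilon^2n+\mathcal O(K\sqrt n)$.
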